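# Loss Bounds for Bayesian Sequence Prediction on Individual Random Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayes mixture $\xi$ over a class containing the true distribution $\mu$ leads to decisions that are nearly optimal in expectation. On an individual Martin-Löf random sequence, however, the posterior of $\xi$ can be far from that of $\mu$ at a positive fraction of all times. We ask whether this causes any actual loss. For every enumerable mixture of measures and every smooth computable loss, we show that the total losses of the mixture scheme $\Lambda_\xi$ and the informed scheme $\Lambda_\mu$ differ by $O(\sqrt{n\ln\ln n})$ on *every* $\mu$-random sequence. This rate is attained. For the square loss, $n$ can be replaced by the loss of $\Lambda_\mu$. Solomonoff's semimeasure obeys the same $\sqrt{n\ln\ln n}$ bound if it is normalized at a doubling horizon. With the usual one-step normalization it can suffer linear excess square loss on a random sequence of fair coin flips. The main tool is a maximal inequality that holds simultaneously for all stages of a growing mixture.

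## 1 Introduction

**Setup.** A predictor observes symbols one at a time and must act before seeing the next one. The informed scheme $\Lambda_\mu$ minimizes the expected loss under the true distribution $\mu$. The scheme $\Lambda_\xi$ does the same under a mixture $\xi$. Hutter [1] bounds the expected distance between the two posteriors and deduces that the expected losses are close. He also asks whether the posteriors converge on every Martin-Löf random sequence. They need not [2, 3].

We ask the corresponding question about the losses: *is $\Lambda_\xi$ as good as $\Lambda_\mu$ on every Martin-Löf random sequence?* One would expect a negative answer, since in the standard counterexample the conditional expected excess losses add up to $\Theta(n)$. For mixtures of measures and smooth losses the answer is nevertheless positive. The errors of $\xi$ are correlated with the outcomes in such a way that gains and losses cancel.

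**Contents.** Section 2 fixes notation. Section 3 recalls how convergence fails and exhibits the cancellation in an example. Section 4 states the loss bounds and compares them with earlier work. Section 5 proves them. Section 6 shows that the rate is exact and that the bounds can fail for the error loss and for semimeasures. Section 7 lists extensions and open questions.

## 2 Preliminaries

**Strings and distributions.** We write $x,z$ for strings over a finite alphabet $\mathcal X$, $\epsilon$ for the empty string, and $\omega$ for an infinite sequence. The symbols $\preceq$ and $\prec$ mean prefix and proper prefix, and $[x]$ is the set of sequences starting with $x$. For a finite measure $\rho$ we put $\rho(x)=\rho([x])$ and $\rho(a|x)=\rho(xa)/\rho(x)$. A *semimeasure* satisfies only $\rho(\epsilon)\le1$ and $\rho(x)\ge\sum_a\rho(xa)$. Expectations $\mathbf E$ and probabilities $\mathbf P$ refer to $\mu$, and $\lambda$ is the fair coin measure. We use
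$$\|p-q\|:=\tfrac12\sum_a|p_a-q_a|,\qquad \psi(n):=\sqrt{(n+3)\ln\ln(n+3)}.$$

**Mixture distributions.** A function is *enumerable* if it can be computably approximated from below. Let $\mathcal M=\{\nu_1,\nu_2,\dots\}$ be a uniformly computable family of probability measures. An *enumerable mixture* is
$$\xi=\sum_iw_i\nu_i,\qquad w_i>0,\quad \sum_iw_i<\infty,\quad i\mapsto w_i\text{ enumerable}.$$
The standard choice is $w_i=2^{-K(i)}$, where $K$ is prefix complexity. We leave the weights unnormalized, since a common factor changes no prediction.

A *universal semimeasure* $M$ is an enumerable semimeasure that dominates every other one up to a constant factor.

**Random sequences.** Random always means Martin-Löf random. We use the following standard facts for computable $\mu$ [10, 11].

- (Levin) If $\omega$ is $\mu$-random and $\rho$ is an enumerable semimeasure or finite measure, then $\mu(\omega_{1:t})>0$ and $\rho(\omega_{1:t})/\mu(\omega_{1:t})$ is bounded in $t$.
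- (Solovay) If $O_k$ are uniformly effectively open and $\sum_k\mu(O_k)<\infty$, then a $\mu$-random sequence lies in only finitely many $O_k$.
- A random sequence lies in no effectively closed null set.
- (van Lambalgen) Interleaving a $\lambda$-random sequence with $\lambda$-almost any second sequence gives a $\lambda$-random sequence.

Chaitin's number $\Omega=0.\Omega_1\Omega_2\ldots$ is enumerable and its digit sequence is $\lambda$-random. In particular, the fractional parts $u_t:=\{2^t\Omega\}$ are equidistributed in $[0,1]$.

## 3 Non-Convergence of $\xi$ to $\mu$

If $\xi$ is computable, its posterior converges on all $\mu$-random sequences by a theorem of Vovk [6]. Hutter and Muchnik [2] showed that convergence fails for some universal semimeasures, and Lattimore and Hutter [3] extended this to all universal mixtures. Convergence of all enumerable martingales requires *density randomness*, which is strictly stronger than randomness. This result of Andrews, Cai, Diamondstone, Lempp and Miller appears as [4, Thm. 3.3].

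The basic counterexample [2, 4] already works for mixtures of measures. Let $0=q_0<q_1<\dots$ be computable dyadic rationals converging to $\Omega$. Give weight $1$ to $\mu=\lambda$ and weight $q_{i+1}-q_i$ to the uniform distribution on $[q_i,q_{i+1})$. Then
$$\xi=\lambda+\lambda|_{[0,\Omega)},\qquad \xi(\Omega_{1:t})=2^{-t}(1+u_t).\tag{1}$$
Whenever $\frac14\le u_{t-1}<\frac12$, we have $\xi(0|\Omega_{<t})\ge\frac35$. Under the square loss $(a-y)^2$, the conditional expected excess losses therefore sum to at least $n/400-o(n)$.

The actual excess loss behaves differently. At time $t$ it equals $f(\Omega_{t:\infty})$, where
$$f(\omega):=\frac{(1+\omega_1)^2}{4(1+0.\omega)^2}-\frac14 .\tag{2}$$
This function has mean zero:
$$\int f\,d\lambda=\int_0^{1/2}\frac{du}{4(1+u)^2}+\int_{1/2}^1\frac{du}{(1+u)^2}-\frac14=\frac1{12}+\frac16-\frac14=0.$$
The next section shows that this cancellation occurs for all enumerable mixtures and all random sequences.

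## 4 Loss Bounds

**Setup.** Action $y$ incurs loss $\ell_{ay}$ if the next symbol is $a$. For each probability vector $p$, fix an action $y(p)$ minimizing $\sum_ap_a\ell_{ay}$. We call $\sigma_a(p):=\ell_{a\,y(p)}$ the *score*. By definition,
$$\sum_ap_a\sigma_a(p)\le\sum_ap_a\sigma_a(q)\quad\text{for all }p,q.\tag{3}$$
We call the loss *smooth* if $\sigma$ is Lipschitz, and *computable* if $\sigma$ is computable.

The scheme $\Lambda_\rho$ takes action $y(\rho(\cdot|\omega_{<t}))$. Its actual total loss on $\omega$ is
$$L_n^\rho:=\sum_{t=1}^n\sigma_{\omega_t}\big(\rho(\cdot|\omega_{<t})\big).$$
For a semimeasure, $\rho(a|x)$ means $\rho(xa)/\sum_b\rho(xb)$. This one-step normalization does not change the set of optimal actions. We measure the unpredictability of $\omega$ by
$$U_n:=U(\omega_{1:n}):=\sum_{t=1}^n\big(1-\mu(\omega_t|\omega_{<t})\big)\le n.$$
In this section, constants in $O(\cdot)$ may depend on everything except $n$.

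**Theorem 1 (Individual loss bound).** *Let $\xi$ be an enumerable mixture, let $\mu\in\mathcal M$, and let the loss be smooth and computable. On every $\mu$-random sequence,*
$$|L_n^\xi-L_n^\mu|=O(\psi(U_n))=O(\sqrt{n\ln\ln n}).$$

**Corollary 2 (Individual loss bound).** *Let $\xi$ be an enumerable mixture and $\mu\in\mathcal M$. The following hold on every $\mu$-random sequence.*

*i) For the square loss $\ell_{ay}=\sum_b(\delta_{ab}-y_b)^2$, we have $|L_n^\xi-L_n^\mu|=O(\psi(L_n^\mu))$.*

*ii) For the square loss, $L_\infty^\xi$ is finite if and only if $L_\infty^\mu$ is. If they are infinite, then $L_n^\xi/L_n^\mu\to1$.*

*iii) For every loss with continuous score, computable or not, $L_n^\xi-L_n^\mu=o(n)$.*

**Proof.** Let $a_t\in[0,1]$ and $b_t\in[0,2]$ be the increments of $U_n$ and $L_n^\mu$. Both have conditional mean $1-\sum_a\mu(a|\omega_{<t})^2$. Hence $\mu(\omega_{1:n})\prod_{t\le n}(1+\frac14(a_t-b_t))$ defines an enumerable measure, and the product is bounded on random sequences. Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, its logarithm is at least $\frac3{16}(U_n-2L_n^\mu)$. Thus $U_n\le2L_n^\mu+O(1)$, which gives (i) and (ii).

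For (iii), put $H(p)=\sum_ap_a\sigma_a(p)$. By (3),
$$\langle q-p,\sigma(q)\rangle\le H(q)-H(p)\le\langle q-p,\sigma(p)\rangle.$$
So $H$ is $C^1$ on the simplex and $\sigma_a(p)=H(p)+DH(p)[\delta_a-p]$. This is Savage's representation [12]. Conversely, for a concave rational polynomial $H$ the same formula defines a smooth computable score. Rational polynomials are dense in $C^1$, and each is a difference of two that are concave on the simplex. Hence $\sigma$ is a uniform limit of differences of scores covered by Theorem 1. $\square$

**Solomonoff's prior.** A universal semimeasure loses mass from one length to the next, and Theorem 1 can fail for it (Section 6). A different normalization restores the bound. Put
$$M^h(x):=\sum_{z:\,|xz|=h}M(xz),\qquad \bar M(a|x_{<t}):=\frac{M^h(x_{<t}a)}{M^h(x_{<t})}\quad\text{with }h=2^{\lceil\log_2t\rceil}.$$
Thus $\bar M$ conditions on the sequence lasting until the next power of two.

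**Theorem 3 (Universal loss bound).** *Let $M$ be any universal semimeasure and $\mu$ any computable measure, and let the loss be smooth and computable. On every $\mu$-random sequence,*
$$|L_n^{\bar M}-L_n^\mu|=O(\sqrt{n\ln\ln n}).$$

**Earlier bounds.** The bounds of Merhav and Feder [7] and Hutter [1] hold in expectation, and those of Frey, Manton and Zhu [8] with high probability. Corollary 2(ii) is an individual version, for the square loss, of the finiteness and ratio statements in [1, Cor. 3].

An expected bound on an *enumerable* quantity transfers to random sequences [2, Lem. 13]. This does not apply to the excess loss, which moves both up and down as the weights are enumerated. Hutter and Muchnik [2] and Milovanov [5] construct special predictors that converge on all random sequences. Theorem 1 holds for every enumerable mixture, including those that do not converge. For the logarithmic loss, individual bounds are classical, because that loss telescopes. Ebtekar, Hutter and Sutherland [9, App. B.5] discuss the difficulty of passing to other losses.

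**Example loss functions.** Among the losses considered in [1], the square loss is smooth. So is the Hellinger loss, whose score is $1-p_a/\sqrt{\sum_bp_b^2}$. The loss $|a-y|^\alpha$ is smooth for $1<\alpha\le2$ and has a continuous score for all $\alpha>1$. The error loss has a discontinuous score, and Corollary 2(iii) fails for it.

## 5 Loss Bound Proof

**Main steps.** A randomness test sees only the finite stages of the enumeration of $\xi$. We must therefore bound the probability that the excess loss is large at *some* stage. Scale the loss so that $|\sigma_a(p)-\sigma_a(q)|\le\|p-q\|$.

A *growing mixture* over a probability measure $\mu$ is a family
$$\xi^s=\mu+\int_0^s\nu^u\,du,\qquad 0\le s\le S,$$
where the $\nu^u$ are finite measures, piecewise constant in $u$. No computability is assumed. Fix $\Gamma\ge1$ and a *cap* $0<\gamma\le\Gamma$. Throughout this section, $C$ denotes constants that depend only on $\Gamma$.

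For $\mu(x)>0$, let $\tau_x$ be the largest $s\le S$ such that
$$\xi^s(z)\le(1+\gamma)\mu(z)\quad\text{for all }z\preceq x.$$
We call $x$ *alive at $s$* if $\mu(x)>0$ and $s\le\tau_x$. Prefixes of alive strings are alive. For $\mu(x)>0$, put $m_x=\mu(\cdot|x)$ and $p_x(s)=\xi^s(\cdot|x)$, and define
$$g_{xa}(s):=\sigma_a(p_x(s))-\sigma_a(m_x),\qquad G_x:=\sum_{\epsilon\ne z\preceq x}g_z,\qquad v_x:=\|p_x'\|.$$
Thus $G_x(s)$ is the excess loss of stage $s$ on $x$. The functions $p_x$ and $g_{xa}$ are Lipschitz in $s$, and primes denote their almost everywhere derivatives. We have $g_{xa}(0)=0$ and $|g_{xa}'|\le v_x$.

Let $\mathcal F(N,r)$ be the set of pairs $(s,\omega)$ such that some $x\prec\omega$ is alive at $s$ and satisfies $U(x)\le N$ and $|G_x(s)|\ge r$. Let $\mathcal E(N,r)$ be its projection onto $\omega$.

**Theorem 4 (Maximal inequality).** *There are integers $c,N_0$, depending only on $\Gamma$, such that every growing mixture satisfies*
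$$\mu\big(\mathcal E(N,c\,\psi(N))\big)\le(\ln N)^{-2}\quad\text{for all integers }N\ge N_0.$$

We first deduce Theorems 1 and 3. The rest of the section proves Theorem 4.

**Proof of Theorem 1.** Scale the weights so that $\mu$ has weight at least $1$. Enumerate them by finitely supported rational vectors, starting with $\xi^0=\mu$, and interpolate linearly. Let $\omega$ be $\mu$-random. Choose an integer $\gamma=\Gamma$ with $\xi(\omega_{1:t})<(1+\Gamma)\mu(\omega_{1:t})$ for all $t$.

Let $O_k$ be the union of all $[x]$ such that, for some integer $s$,
$$\xi^s(z)<(1+\Gamma)\mu(z)\ \text{ for all }z\preceq x,\qquad U(x)<2^k,\qquad |G_x(s)|>c\,\psi(2^k).$$
These sets are uniformly effectively open. Theorem 4 with $S\to\infty$ gives $\mu(O_k)=O(k^{-2})$. Hence there is $k_0$ with $\omega\notin O_k$ for all $k\ge k_0$. Given $n$, take the least $k\ge k_0$ with $U_n<2^k$. Letting $s\to\infty$ gives $|L_n^\xi-L_n^\mu|\le c\,\psi(2^k)=O(\psi(U_n))$. $\square$

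**Proof of Theorem 3.** Let $M_s\nearrow M$ be an enumeration with $M_0=0$. Choose a rational $w>0$ with $M\ge w\mu$. For each $k$, define a growing mixture at integer stages by
$$\xi^s(x)=\max\{\mu(x),M_s(x)/w\}\quad\text{for }|x|=2^k,$$
spreading each increment uniformly over $[x]$. On strings of length at most $2^k$, its limit is $M^{2^k}/w\le M/w$. So along a given random $\omega$, one $\Gamma$ works for all $k$.

Define $O_k$ as above from the $k$th mixture, with $|x|\le2^k$ in place of $U(x)<2^k$. Again $\omega\notin O_k$ for large $k$. Every initial part of the time block $(2^{k-1},2^k]$ then contributes at most $2c\,\psi(2^k)$ in absolute value. Summing over the blocks gives $O(\psi(n))$. $\square$

**Estimates for one stage.** Write $p=p_x(s)$ and $m=m_x$. Then $|g_{xa}|\le\|p-m\|$. By (3), both $\sum_am_ag_{xa}$ and $-\sum_ap_ag_{xa}$ are nonnegative. Their sum is at most $2\|p-m\|^2$, so
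$$0\le\sum_am_ag_{xa}\le2\|p-m\|^2,\qquad 0\le-\sum_ap_ag_{xa}\le2\|p-m\|^2.\tag{4}$$
Write $s\wedge\tau$ for $\min(s,\tau)$. For $\omega\in[x]$, define
$$e_z(s):=2\|p_z(s\wedge\tau_z)-m_z\|^2,\qquad A_x(s):=\sum_{x\preceq z\prec\omega}e_z(s),$$
$$\Delta_x(s):=\sup\{|G_z(s)-G_x(s)|:\ x\preceq z\prec\omega,\ z\text{ alive at }s\}.$$
Put $\eta_0:=1/(24\Gamma)$.

**Lemma 5 (One stage).**

*i) If $x$ is alive at $s$ and $z\preceq x$, then*
$$\sum_{|z|<t\le|x|}\Big(1-\xi^s(x_t|x_{<t})+|g_{x_{1:t}}(s)|\Big)\le C\big(U(x)-U(z)+1\big).$$

*ii) If $\mu(x)>0$, then $\mathbf E[A_x(s)^k\mid x]\le k!\,\gamma^k$ for all $s$ and all integers $k\ge1$.*

*iii) If $x$ is alive at $s$, then $\mathbf E[e^{2\eta_0\Delta_x(s)}\mid x]\le C$.*

**Proof.** (i) Let $\mu_t$ and $\xi_t$ be the conditional probabilities of $x_t$ under $\mu$ and $\xi^s$, and let $\rho_t=\xi_t/\mu_t$. Since $x$ is alive, every sum of consecutive $\ln\rho_t$ has absolute value at most $\ln(1+\Gamma)$. From $1-\rho\le-\ln\rho$ we get
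$$1-\xi_t\le1-\mu_t-\mu_t\ln\rho_t=(1-\mu_t)(1+\ln\rho_t)-\ln\rho_t.$$
The triangle inequality through the point mass at $x_t$ gives $|g_{x_{1:t}}|\le(1-\xi_t)+(1-\mu_t)$. Now sum over $t$.

(ii) The case $k=1$ is a stopped form of the entropy bound used in [1]. Put $R_z=\xi^{s\wedge\tau_z}(z)/\mu(z)\in[1,1+\gamma]$. Since $\tau_{za}\le\tau_z$,
$$R_{za}\le R_z\,\xi^{s\wedge\tau_z}(a|z)/\mu(a|z).$$
Pinsker's inequality gives $\mathbf E[\ln R_{za}\mid z]\le\ln R_z-e_z(s)$. Hence $\mathbf E[A_x\mid x]\le\ln(1+\gamma)\le\gamma$. Higher moments follow by induction from $A_x^k\le k\sum_{x\preceq z\prec\omega}e_zA_z^{k-1}$.

(iii) Put $\tilde g_{za}=g_{za}(s\wedge\tau_z)$. By (4) and $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbf E[e^{\pm\tilde g_{za}}\mid z]\le e^{2e_z}$. Ville's inequality for the two resulting supermartingales gives $\mathbf P[\Delta_x>u+2A_x\mid x]\le2e^{-u}$. By (ii), $\mathbf E[e^{A_x/(2\Gamma)}\mid x]\le2$. Therefore $\mathbf P[\Delta_x>3u\mid x]\le4e^{-u/(2\Gamma)}$, which implies (iii). $\square$

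**Estimates for all stages.** The cancellation becomes visible under the joint measure
$$Q(ds,d\omega):=\nu^s(d\omega)\,ds,\qquad 0\le s\le\tau_\epsilon,$$
whose total mass is at most $\gamma$. Under $Q$, the data come from the component that is being added to the mixture.

**Lemma 6 (All stages).** *For integers $N\ge1$, $r>0$ and $0<\eta\le\eta_0$,*

*i) $\displaystyle\sum_{x:\,\mu(x)>0,\ U(x)\le N}\mu(x)\int_0^{\tau_x}v_x\,ds\le CN$,*

*ii) $\mu(\mathcal E(N,r))\le CN\exp(C\gamma\eta^2N-\eta r)$,*

*iii) $Q(\mathcal F(N,r))\le C\exp(C\eta^2N-\eta r)$.*

**Proof.** It suffices to consider strings of length at most $n$ and prove bounds independent of $n$. Let
$$\mathcal T_k:=\{x:\ |x|\le n,\ \mu(x)>0,\ U(x)\le k\}.$$
Let $T_k(s,\omega)$ be the first $t\ge0$ at which $\omega_{1:t}$ is outside $\mathcal T_k$ or not alive at $s$. In particular $T_{-1}=0$. For any $\eta$ with $|\eta|\le\eta_0$, put
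$$W_x:=\prod_{\epsilon\ne z\preceq x}(1+\eta g_z),\qquad V_k:=\sum_{x\in\mathcal T_k}\mu(x)\int_0^{\tau_x}W_xv_x\,ds.$$
If $x$ is alive and $z\preceq x\prec\omega$, then
$$|W_x'|\le2|\eta|W_x\sum_{z'\prec x}v_{z'},\qquad W_x\le W_z\,e^{\eta_0\Delta_z}.\tag{5}$$
For alive $z$ we have $p_z\ge m_z/(1+\gamma)$ coordinatewise, so $|g_{za}|\le\gamma$. By Lemma 5(i) and $\ln(1+u)\ge u-u^2$,
$$\ln W_x\ge\eta G_x-C\gamma\eta^2N\quad\text{for alive }x\in\mathcal T_N.\tag{6}$$

*Step 1: integration by parts in $s$.* Let $B_x(s)$ be Lipschitz functions with $|B_x(0)|\le1$ and $|B_x'|\le4|\eta|W_x\sum_{z\prec x}v_z$ on $[0,\tau_x]$. We claim
$$\Big|\int\sum_{t<T_k}B_{\omega_{1:t}}\,g_{\omega_{1:t+1}}\,dQ\Big|\le C\gamma\,(1+|\eta|V_k).\tag{7}$$
Put $\Psi_x(s):=-\sum_a\xi^s(xa)g_{xa}(s)$. By (3), the function $u\mapsto\sum_a\xi^s(xa)g_{xa}(u)$ is minimal at $u=s$. Hence $\sum_a\xi^s(xa)g_{xa}'(s)=0$ almost everywhere, and
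$$\Psi_x'(s)=-\sum_a\nu^s(xa)g_{xa}(s).$$
The integral in (7) therefore equals $-\sum_{x\in\mathcal T_k}\int_0^{\tau_x}B_x\Psi_x'\,ds$. Since $\Psi_x(0)=0$,
$$\int_0^{\tau_x}B_x\Psi_x'\,ds=B_x(0)\Psi_x(\tau_x)+\int_0^{\tau_x}B_x'(s)\big(\Psi_x(\tau_x)-\Psi_x(s)\big)\,ds.$$
By (4), $0\le\Psi_x(s)\le C\mu(x)e_x(s)$ for $s\le\tau_x$. Also $e_x(\tau_x)=e_x(S)$. The first terms thus have total absolute value at most $C\,\mathbf E[A_\epsilon(S)]\le C\gamma$.

In the second terms, insert the bound on $B_x'$ and exchange the sums over $x$ and $z$. By (5), their total absolute value is at most
$$C|\eta|\sum_{z\in\mathcal T_k}\mu(z)\int_0^{\tau_z}W_zv_z\;\mathbf E\big[e^{\eta_0\Delta_z(s)}\big(A_z(s)+A_z(S)\big)\,\big|\,z\big]\,ds.$$
The conditional expectation is at most $C\gamma$ by Cauchy–Schwarz and Lemma 5(ii),(iii). This proves (7).

*Step 2: a recursion for $V_k$.* Put $Z_k:=\int W_{\omega_{1:T_k}}\,dQ$. Expand $W$ into its increments and apply (7) with $B=W$. This gives
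$$Z_k\le C(1+\gamma\eta^2V_k).\tag{8}$$
With $q=\nu^s(\cdot|x)$ we have $p_x'=(q-p_x)\,\nu^s(x)/\xi^s(x)$, read as $0$ if $\nu^s(x)=0$. Moreover $\|q-p\|=1-\sum_a\min(p_a,q_a)\le\sum_aq_a(1-p_a)$. Since $\xi^s\ge\mu$,
$$\mu(x)v_x\le\sum_a\nu^s(xa)\big(1-\xi^s(a|x)\big).$$
Consequently,
$$V_k-V_{k-1}\le\int\sum_{T_{k-1}\le t<T_k}W_{\omega_{1:t}}\big(1-\xi^s(\omega_{t+1}|\omega_{1:t})\big)\,dQ.$$
In this range of $t$, the string $\omega_{1:t}$ is alive and $k-1<U_t\le k$. By Lemma 5(i), $W_{\omega_{1:t}}\le CW_{\omega_{1:T_{k-1}}}$. The brackets sum to at most $C$: the last is at most $1$, and Lemma 5(i) covers the others. Hence $V_k-V_{k-1}\le CZ_{k-1}$.

By (8), $V_k\le(1+C\gamma\eta^2)V_{k-1}+C$. As $V_{-1}=0$,
$$V_N\le CN\,e^{C\gamma\eta^2N}.\tag{9}$$
Taking $\eta=0$ proves (i).

*Step 3: the supremum over $s$.* Let $W^*(\omega)$ be the supremum of $W_x(s)$ over prefixes $x\in\mathcal T_N$ of $\omega$ and stages $s\le\tau_x$. Since $W_x(0)=1$, (5) gives
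$$W^*\le1+2|\eta|\sum_{z\prec\omega,\ z\in\mathcal T_N}\int_0^{\tau_z}W_zv_z\,e^{\eta_0\Delta_z}\,ds.$$
By Lemma 5(iii), $\mathbf E[W^*]\le1+CV_N$. Now (6), (9) and Markov's inequality, applied for both signs of $\eta$, prove (ii).

*Step 4: the maximum over time under $Q$.* Stopping $W$ at a fixed level would be discontinuous in $s$. We therefore average over levels, as in the martingales of Azéma and Yor [13]. Let $b=|\eta|r-C\gamma\eta^2N$, with $C$ from (6). Stop $W_{\omega_{1:t}}$ at $T_N$ or when its logarithm first reaches $b'$, whichever is earlier. The average of the stopped values over $b'\in[b-1,b]$ is
$$Y=1+\eta\sum_{t<T_N}B_{\omega_{1:t}}g_{\omega_{1:t+1}},\qquad B_x=W_x\min\Big\{1,\big(b-\max_{z\preceq x}\ln W_z\big)_+\Big\}.$$
By (5), these $B_x$ satisfy the hypotheses of (7). Hence
$$\int Y\,dQ\le C(1+\eta^2V_N)\le Ce^{C\eta^2N}.$$
We always have $Y\ge0$. By (6), $Y\ge e^{b-1}$ whenever an alive prefix $x\in\mathcal T_N$ has $\eta G_x\ge|\eta|r$. Markov's inequality for both signs of $\eta$ proves (iii). $\square$

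**Proof of Theorem 4.** Lemma 6(ii) alone gives the rate $\sqrt{N\ln N}$. To improve it, we apply the lemma to restarted mixtures with the small cap $\beta:=1/\ln N$. Put $r=c_1\psi(N)$, with an integer $c_1$ chosen below, and let $N$ be large.

Call a string $x$ with $\mu(x)>0$ and $U(x)\le N$ a *checkpoint* if it is empty or its last symbol increases $\lfloor U\rfloor$. Each sequence passes at most $N+1$ checkpoints. The *grid* of a checkpoint $x$ consists of the first stages $s\le\tau_x$ at which $\int_0^s\sum_{z\prec x}v_z$ equals $0,1,2,\dots$. By Lemma 6(i),
$$\sum_{x\text{ checkpoint}}\mu(x)\,\#\mathrm{grid}(x)\le(N+1)(1+CN)\le CN^2.\tag{10}$$

Let $\omega\in\mathcal E(N,4r)$, witnessed by a prefix $\bar x$ and a stage $\bar s$. By Lemma 5(i), $G(\bar s)$ changes by at most $C$ between consecutive checkpoints on $\bar x$, and after the last one. So some checkpoint $x\preceq\bar x$ has
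$$2r\le|G_x(\bar s)|\le3r.$$
Let $s_0$ be the last grid point of $x$ with $s_0\le\bar s$. Then $|G_x(s)|\ge2r-1\ge r$ on $[s_0,\bar s]$. Hence $[s_0,\bar s]\times[x]\subseteq\mathcal F(N,r)$. We distinguish three cases.

*(a) Some $z$ with $x\preceq z\preceq\bar x$ has $\xi^{\bar s}(z)>(1+\beta)\xi^{s_0}(z)$.* Then
$$Q\big(\mathcal F(N,r)\cap([0,S]\times[z])\big)\ge\xi^{\bar s}(z)-\xi^{s_0}(z)>\beta\mu(z).$$
Consider all strings $z$ for which the left side exceeds $\beta\mu(z)$. The minimal ones have disjoint cylinders, so case (a) has probability at most $Q(\mathcal F(N,r))/\beta$. Apply Lemma 6(iii) with $\eta=\psi(N)/N$. For $c_1$ large enough, the resulting bound is at most $C(\ln N)^{-3}$.

*(b) $\Delta_x(s_0)\ge r/2$.* By Lemma 5(iii) and (10), this case has probability at most $CN^2e^{-\eta_0r}$.

*(c) Neither (a) nor (b) holds.* Consider the growing mixture
$$\tilde\xi^s(z):=\xi^{s_0+s}(xz)/\xi^{s_0}(x)$$
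over $\tilde\mu:=\tilde\xi^0$, with cap $\beta$. Write $\bar x=xz$. Since (a) fails, $z$ is alive at $\bar s-s_0$ in this mixture. Lemma 5(i) at stage $s_0$ gives $\tilde U(z)\le CN$. Since (b) fails,
$$|\tilde G_z(\bar s-s_0)|=\big|\big(G_{\bar x}(\bar s)-G_x(\bar s)\big)-\big(G_{\bar x}(s_0)-G_x(s_0)\big)\big|\ge r/2.$$
So the continuation of $\omega$ after $x$ lies in $\tilde{\mathcal E}(CN,r/2)$. The conditional $\mu$-law of this continuation is at most $(1+\Gamma)\tilde\mu$. Apply Lemma 6(ii) with cap $\beta$ and $\eta=(\ln N)/\sqrt N$, and sum using (10). Case (c) has probability at most
$$CN^3\exp\big(C\ln N-\tfrac12c_1\ln N\sqrt{\ln\ln N}\big).$$

For large $N$ the three bounds sum to at most $(\ln N)^{-2}$. Take $c=4c_1$. $\square$

## 6 Lower Bounds

The following examples all use the fair coin. Square loss means $(a-y)^2$, so that $L_n^\lambda=n/4$.

**Theorem 7 (Limits of the loss bound).**

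*i) For the mixture (1) and the square loss, on the digits of $\Omega$,*
$$0<\limsup_{n\to\infty}\frac{L_n^\xi-L_n^\lambda}{\sqrt{n\ln\ln n}}<\infty.$$

*ii) For the error loss, there is an enumerable mixture containing $\lambda$ whose scheme $\Lambda_\xi$ mispredicts every digit of $\Omega$.*

*iii) For the square loss, there are a universal semimeasure $M$ and a $\lambda$-random sequence on which $\liminf_nL_n^M/L_n^\lambda>1$.*

**Proof of (i).** The upper bound is Theorem 1. For the lower bound, take $f$ from (2) and put
$$\Phi(x):=\sum_{t\le|x|}f(x_{t:|x|}0^\infty).$$
If two sequences share their first $j\ge1$ bits, their $f$-values differ by at most $2^{1-j}$. So replacing $0^\infty$ by any other continuation changes the sum by at most $2$. It follows that $|\Phi(xz)-\Phi(x)-\Phi(z)|\le2$, and that $|\mathbf E\Phi|\le2$ for uniform strings of any fixed length.

We have $f(0^\infty)=0$ and
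$$f((01)^\infty)+f((10)^\infty)=-\tfrac7{64}+\tfrac{11}{100}=\tfrac1{1600}.$$
With $l=17600$, this gives $\Phi(0^{2l})=0$ and $\Phi((01)^l)\ge9$. Replacing a block $0^{2l}$ by $(01)^l$ inside any string therefore increases $\Phi$ by at least $9-8=1$.

Let $P_\theta$ draw $m$ uniform blocks of length $2l$, and then make each possible replacement independently with probability $\theta$. Put $\alpha=4^{-l}$. Under $P_\theta$, the mean of $\Phi$ is at least $\alpha\theta m-2$. Its variance is $O(m)$ by the Efron–Stein inequality, since changing one block changes $\Phi$ by $O(1)$. Furthermore,
$$\int(dP_\theta/dP_0)^2\,dP_0=(1+2\alpha\theta^2)^m\le e^{\theta^2m}.$$
Fix an integer $d\ge2$, and take $m=d^k$ and $\theta^2=(\ln k)/m$. For large $k$, the event
$$\Phi>\tfrac12\alpha\sqrt{d^k\ln k}\tag{11}$$
has $P_\theta$-probability at least $\frac12$ by Chebyshev's inequality. By Cauchy–Schwarz, it has $P_0$-probability at least $1/(4k)$.

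Cut a sequence into consecutive segments, where the $k$th consists of $d^k$ blocks and ends at time $n_k$. The events (11) for these segments are independent and their probabilities have infinite sum. The sequences that miss all of them from a given $k$ on form an effectively closed null set. Hence $\Omega$ satisfies (11) infinitely often.

On each such segment, the excess loss grows by at least $\frac12\alpha\sqrt{d^k\ln k}-2$. By Theorem 1, its absolute value at time $n_{k-1}$ is at most $C'\sqrt{d^{k-1}\ln k}$ for large $k$, with $C'$ independent of $d$. Choosing $d$ large proves (i). $\square$

**Proof of (ii).** This is a variant of Putnam's diagonal argument [14]. Let $\nu_{x,a}$ toss fair coins, except that it outputs $a$ after the history $x$. Give $\lambda$ weight $1$, and put
$$w_{x,1}=2\cdot4^{-|x|},\qquad w_{x,0}=\begin{cases}3\cdot4^{-|x|}&\text{if }0.x1<\Omega,\\ 4^{-|x|}&\text{otherwise.}\end{cases}$$
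These weights are enumerable and summable. All other components split evenly at $x$, so $\xi(x0)-\xi(x1)=2^{-|x|}(w_{x,0}-w_{x,1})$. After $\Omega_{<t}$, the scheme thus predicts $0$ exactly when $\Omega_t=1$. $\square$

**Proof of (iii).** We let a semimeasure place mass slightly to the right of $\Omega$, and use that mass to distort the predictions of interleaved independent bits.

*Construction.* Put $\beta=2^{-12}$. For a binary string $z$, let $I_z$ be its dyadic interval and $J_z$ the leftmost $\beta$-fraction of $I_z$. Define
$$\phi(z):=2^{|z|}\,\mathrm{Leb}\Big(\big(I_z\cap[0,\Omega)\big)\cup\bigcup_{z'\succeq z,\ 0.z'<\Omega}J_{z'}\Big),\qquad \bar\phi(z):=\frac{\phi(z0)+\phi(z1)}2.$$
Both functions are enumerable, and $\bar\phi\le\phi\le1$. For a string $x$ whose odd-numbered bits form $z$, put
$$\nu(x):=2^{-|x|}\cdot\begin{cases}\bar\phi(z)&\text{if }|x|\text{ is even and }x\text{ ends in }0,\\ \phi(z)&\text{otherwise.}\end{cases}$$
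Since $\bar\phi\le\phi$, this is an enumerable semimeasure.

Write $\phi_k=\phi(\Omega_{1:k})$ and $\bar\phi_k=\bar\phi(\Omega_{1:k})$. Among the intervals $J_{z'}$ in the union, only those with $z'$ a prefix of $\Omega$ can extend beyond $\Omega$. Hence
$$\max(u_k,\beta)\le\phi_k\le u_k+\sum_{j\ge k}2^{k-j}(\beta-u_j)_+.\tag{12}$$
By equidistribution, the upper limiting average of $\phi_k-u_k$ is at most $\beta^2$. We now run $\Lambda_\nu$ on $\omega=\Omega_1Y_1\Omega_2Y_2\dots$, where the $Y_k$ are independent fair bits.

*Odd times.* If $\Omega_k=0$, the other child has $\phi=0$ and the loss is zero. If $\Omega_k=1$, the other child has $\phi=1$ and the loss is
$$(1+\phi_k)^{-2}\ge(1+u_k)^{-2}-2(\phi_k-u_k).$$
The lower limiting average loss at odd times is therefore at least
$$\tfrac12\int_0^1(1+u)^{-2}du-2\beta^2=\tfrac14-2\beta^2.$$

*Even times.* The predicted probability of $Y_k=1$ is $\pi_k=\phi_k/(\phi_k+\bar\phi_k)$, which does not depend on $Y$. Suppose $\beta/2\le u_k\le2\beta/3$. This happens with frequency $\beta/6$. Then $\Omega_{k+1}=0$, and (12) gives
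$$\bar\phi_k=\tfrac12\phi_{k+1}\le u_k+\sum_{j>k}2^{k-j}(\beta-u_j)_+.$$
Terms with $2^{j-k}u_k<1$ vanish, because then $u_j=2^{j-k}u_k\ge\beta$. The other terms sum to at most $2\beta u_k$. Thus $\bar\phi_k\le\frac34\beta$ and $\pi_k\ge\frac47$, so $(\pi_k-\frac12)^2\ge\frac1{196}$.

The loss at the $k$th even time has mean $\frac14+(\pi_k-\frac12)^2$. By the strong law, the lower limiting average loss at even times is almost surely at least $\frac14+\beta/1176$. Fix $Y$ for which this holds and $\omega$ is random. Since $\beta/1176>2\beta^2$, we get $\liminf_nL_n^\nu/n>\frac14$.

*Universality.* Let $M'$ be a universal semimeasure. Then $M=(1-\varepsilon)\nu+\varepsilon M'$ is universal for every rational $0<\varepsilon<1$. For $x\prec\omega$, (12) and Levin's theorem give
$$\nu(x0)+\nu(x1)\ge\beta\,2^{-|x|-1},\qquad M'(x0)+M'(x1)=O(2^{-|x|}).$$
So along $\omega$ the predictions of $M$ and $\nu$ differ uniformly by $O(\varepsilon)$. A small $\varepsilon$ proves (iii). $\square$

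## 7 Conclusions

**Generalization.** The constants in Theorem 4 do not depend on the alphabet, on $\mu$, or on the number of stages. The proof uses (3) and smoothness separately at each history. Theorems 1 and 3 therefore also hold when the loss depends computably on the past, provided the Lipschitz constants are uniformly bounded.

**Outlook.** In Theorem 7(ii), the informed predictor is indifferent between its two actions. We do not know whether a margin condition on $\mu$ gives sublinear excess error on all random sequences. We also do not know whether every universal semimeasure, with one-step normalization, suffers linear excess square loss on some random sequence.

**Summary.** For enumerable mixtures of measures and smooth losses, Martin-Löf randomness suffices for asymptotically optimal decisions, although it does not suffice for convergence of the posterior. The worst possible growth of the excess loss on a random sequence is of exact order $\sqrt{n\ln\ln n}$. Every universal semimeasure satisfies the same upper bound after normalization at a doubling horizon.
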